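# The Best Shift for a Shifted Barrier Function Algorithm: Nearly Matching Short-Step Bounds for Every Bounded Dual Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund's algorithm for linear programming follows the solutions of the problems

$$\text{minimize}\quad c^Tx-\epsilon\sum_{j=1}^n\ln(x_j+\epsilon h_j)\qquad\text{s.t.}\quad Ax=b,\quad x+\epsilon h>0,$$

as $\epsilon$ decreases. Its shift $h$ is computed from the center of the dual feasible region, without reference to $b$, and yields a factor $\sqrt n$ in the iteration count. For every bounded, strictly feasible dual region, we determine up to a logarithm how many short steps are needed under the best shift that is independent of $b$.

Let $A$ be $m\times n$, let $\sigma\in[m,n]$ be the symmetry parameter of the dual logarithmic barrier, and let $\delta<1/(2m+2)$ be the relative accuracy sought in the dual objective. Every shift needs $\Omega(\sqrt\sigma)$ short steps for some $b$. One shift, with a modified step rule, needs $O(\sqrt\sigma\ln(\sigma/\delta))$ for all $b$. We do not compute that shift in polynomial time, but an averaging rule attains the same bound on average over any sequence of at least $4m+8$ right-hand sides.

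Both of Freund's choices can lose a polynomial factor. His step rule can lose $m^{1/4}$ under every shift, and this exponent is sharp. His shift can require $\Omega(n^{1/4}/\ln n)$ short steps on a region where $O(\sqrt{\ln n}\,\ln(1/\delta))$ suffice.

**Key Words:** linear program, shifted barrier, lower bound, center, symmetry parameter, short-step algorithm.

## 1. Introduction

This paper concerns the linear program of minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, and its solution through the problems

$$Sh(\epsilon):\qquad \text{minimize}\quad c^Tx-\epsilon\sum_{j=1}^n\ln(x_j+\epsilon h_j)\qquad\text{s.t.}\quad Ax=b,\quad x+\epsilon h>0 .$$

Freund [9] analyzed this special case of the shifted barriers of Gill et al. [10]. His algorithm reduces $\epsilon$ at a rate governed by $\|e-Hs\|$, where $s$ is the current dual slack. He looks for one shift that keeps this quantity small on the whole dual feasible region. He proposes $h_j=1/(n\tilde s_j)$, where $\tilde s$ is the slack at an approximate center, and obtains $6\sqrt n$ iterations per unit decrease of $\ln\epsilon$.

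The shift is thus the result of preprocessing $(A,c)$, and it serves all right-hand sides. We ask what the best such preprocessing achieves on a given region. The answer depends on

$$\sigma=\sup_{s,s'}\ \sum_{j=1}^n\left(\frac{s_j-s_j'}{s_j+s_j'}\right)^2,$$

where $s$ and $s'$ range over the positive dual slacks. This is the symmetry parameter that Laddha, Lee and Vempala [12] introduced for random walks, evaluated for the logarithmic barrier.

Our main result, Theorem 3.1, is that the number of short steps under the best shift and the worst $b$ is $\sqrt\sigma$, up to a constant and one logarithm. This holds on every bounded, strictly feasible region, at every relative accuracy below $1/(2m+2)$. The lower bound also applies to any family of trajectories that leave a common point and vary continuously with $b$. A single fixed shift is therefore nearly optimal in that much larger class.

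The standard upper bound for a given region is the square root of the barrier parameter, times a logarithm; see Nesterov and Nemirovskii [14]. We show that $\sigma$ is at most 16 times this parameter under every shift. We also give regions on which the parameter is $\Omega(n)$ under every shift while $\sigma=O(n^{3/4})$. Thus Theorem 3.1 cannot be obtained by optimizing the shift in that theory.

The closest earlier work is that of Nesterov and Nemirovski [15] and Dvurechensky and Nesterov [8]. They bound the cost of following a given path through the change in a function value along it. We use their device. The new point is that one shift makes this change of order $\sigma$, up to a logarithm, for all $b$ at once.

The lower bounds of Deza et al. [7] and Allamigeon et al. [1] concern the central paths of specially built programs. Allamigeon et al. [2] follow a given central path with a number of steps that is within a polynomial factor of the best possible. Here the region is arbitrary and the paths are being chosen.

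Our lower bounds concern short steps in the metric of the logarithmic barrier. They do not apply to long steps, or to shifts chosen freely after $b$ is known. Lee and Sidford [13] obtain $\sqrt m$ iterations, up to logarithms, with a different barrier, so our upper bound is not a new bound for linear programming in general.

Section 2 relates short steps to the length of the path, and Section 3 proves the main theorem. Section 4 obtains good shifts from previously solved problems. Sections 5 and 6 measure the losses due to the step rule and to the shift of [9], respectively.

**Notation.** The matrix $A$ has rank $m\ge1$. We write $s(\pi)=c-A^T\pi$ and $Y=\{\pi: s(\pi)\ge0\}$. Throughout, $Y$ is bounded and contains a point with $s(\pi)>0$, we have $b\neq0$, and

$$0<\delta<1/(2m+2).$$

The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $S,H$ are the diagonal matrices of $s,h$. Logarithms of vectors are taken componentwise, and $u_+=\max\{u,0\}$.

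Let $F(\pi)=-\sum_j\ln s_j(\pi)$, so that $\nabla F=AS^{-1}e$ and $\nabla^2F=AS^{-2}A^T$. The center of $Y$ minimizes $F$, and its slack is $\hat s$. The local norm is $\|v\|_\pi=\|S^{-1}A^Tv\|$, with dual norm $\|\cdot\|_\pi^*$. The *length* of a curve in $\operatorname{int}Y$ is measured in the local norm. Equivalently, it is the Euclidean length of the image of the curve under $\pi\mapsto\ln s(\pi)$.

## 2. The Shifted Barrier Path and the Number of Short Steps

The optimality conditions of $Sh(\epsilon)$ are $Ax=b$ and $S(x+\epsilon h)=\epsilon e$, with $s=s(\pi)>0$. Putting $t=1/\epsilon$ and eliminating $x$ gives

$$\nabla F(\pi(t))=Ah+tb. \tag{2.1}$$

Since $Y$ is bounded, $\nabla F$ is a diffeomorphism from $\operatorname{int}Y$ onto $\mathbb R^m$. Hence (2.1) defines $\pi(t)$ for all $t\ge0$. These paths are straight lines in the coordinates of Bayer and Lagarias [5].

We call $p=\pi(0)$ the *base point* of $h$. It does not depend on $b$, and we regard it as supplied together with $h$. Every $p\in\operatorname{int}Y$ is the base point of the shift $h_j=1/s_j(p)$.

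The relative gap of $\pi\in Y$ is

$$g(\pi)=\frac{\max_{q\in Y} b^Tq-b^T\pi}{\max_{q\in Y} b^Tq-\min_{q\in Y} b^Tq},$$

and $\pi$ is *$\delta$-optimal* if $g(\pi)\le\delta$. By duality, $g$ is a nonnegative combination of the slacks. Therefore

$$s(\pi)\le\gamma\, s(\pi')\quad\text{implies}\quad g(\pi)\le\gamma\, g(\pi'). \tag{2.2}$$

Differentiating (2.1) shows that the speed of the path is $a(t)=\|b\|^*_{\pi(t)}$, and that

$$\frac{d}{dt}\,b^T\pi(t)=a(t)^2. \tag{2.3}$$

Thus $g(\pi(t))$ decreases. It tends to zero by (3.3) below. Let $T$ be the first $t\ge0$ at which $\pi(t)$ is $\delta$-optimal, and define

$$\ell(h,b,\delta)=\int_0^Ta(t)\,dt .$$

Call $(\pi,t)$ *centered* if

$$\lambda(\pi,t):=\|\nabla F(\pi)-Ah-tb\|_\pi^*\le1/4 .$$

For $t>0$, this says exactly that $\pi$ is the dual part of a $\frac14$-approximate solution of $Sh(1/t)$ in the sense of [9]. A *short-step run* is a sequence of centered pairs $(\pi^k,t_k)$ with $0=t_0\le t_1\le\cdots$ and

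$$\|\ln s(\pi^{k+1})-\ln s(\pi^k)\|\le\ln4 .$$

The algorithm of [9], with its tolerance $\beta=1/4$ and its initialization, produces such a run. Both facts are checked in the Appendix. For upper bounds we use the following step rule, which is of the type studied in [8].

**Algorithm Dual Step** $(A,b,c,h,p)$

0. Set $\pi=p$ and $t=0$.
1. Set $t\leftarrow t+1/(4\|b\|_\pi^*)$.
2. Set $\pi\leftarrow\pi-\nabla^2F(\pi)^{-1}(\nabla F(\pi)-Ah-tb)$. Go to 1.

The next proposition is a version of the known relation between length and short steps; see Nesterov and Todd [16]. It is proved in the Appendix.

**Proposition 2.1 (Length and Iterations).** Let $\ell=\ell(h,b,\delta)$.

(i) Algorithm Dual Step produces a short-step run that reaches $t\ge T$ within $11\ell+1$ iterations.

(ii) Every short-step run needs at least $3\ell/8$ steps to reach $t\ge T$.

(iii) If $(\pi,t)$ is centered, then $\frac23s(\pi)\le s(\pi(t))\le\frac43s(\pi)$.

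By (iii) and (2.2), a centered iterate has gap at most $3\delta/2$ when $t\ge T$, and more than $3\delta/4$ when $t<T$. It therefore suffices to study $\ell$.

## 3. Lower and Upper Bounds for the Best Shift Vector

For $u,v\ge0$ let $\theta(u,v)=|u-v|/(u+v)$, with $\theta(0,0)=0$. Define

$$d(\pi,\pi')^2=\sum_{j=1}^n\theta(s_j(\pi),s_j(\pi'))^2,\qquad \sigma=\sup_{\pi,\pi'\in Y}d(\pi,\pi')^2,\qquad \Lambda=\ln\frac{(2m+3)\sigma}{\delta}.$$

Moving both points slightly toward one interior point shows that the supremum may be taken over $\operatorname{int}Y$. Equivalently, $\sigma$ is the supremum of $\|v\|_\pi^2$ over interior $\pi$ with $\pi\pm v\in Y$, which is the definition in [12]. Clearly $\sigma\le n$. Comparing a vertex with an interior point gives $\sigma\ge m$.

**Theorem 3.1 (Best Shift Theorem).**

(i) For every shift $h$ there is a $b$ with $\ell(h,b,\delta)\ge\sqrt\sigma/6$.

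(ii) There is a shift $h^*>0$, depending only on $(A,c)$, such that $\ell(h^*,b,\delta)\le7\sqrt\sigma\,\Lambda$ for all $b$ and $\delta$.

(iii) Let $\Gamma(b,\tau)\in\operatorname{int}Y$ be jointly continuous for $\|b\|=1$ and $0\le\tau\le1$. Suppose $\Gamma(b,0)$ does not depend on $b$, and $\Gamma(b,1)$ is $\delta$-optimal for $b$. Then some curve $\Gamma(b,\cdot)$ has length at least $\sqrt\sigma/6$.

Fix a point $\pi^c\in Y$ such that

$$s(\pi)\le(m+1)\,s(\pi^c)\quad\text{for all }\pi\in Y. \tag{3.1}$$

The centroid has this property, by the classical fact that a nonnegative affine function on a convex body in $\mathbb R^m$ is at most $m+1$ times its mean. Such a point can be found with $n+1$ linear programs: maximize each slack, and then solve the resulting inequalities for $\pi^c$. Put $Y_c=\frac12(Y+\pi^c)$, a compact convex subset of $\operatorname{int}Y$.

With $\psi(u)=u-1-\ln u$, define

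$$D(\pi,p)=\sum_j\psi\!\left(\frac{s_j(\pi)}{s_j(p)}\right),\qquad \Phi(\pi,p)=\sum_j\left(\frac{s_j(\pi)}{s_j(p)}-4\right)_+ .$$

Thus $D(\pi,p)=F(\pi)-F(p)-\nabla F(p)^T(\pi-p)$. The function $\Phi$ is convex in each argument separately.

The parameter $\sigma$ limits how many slacks can grow substantially as we leave $p$. It does not limit how much they grow, and this is what $\Phi$ measures. The first of three lemmas chooses $p$ so that $\Phi$ is small everywhere. Its dyadic loss resembles that in the Hyers–Ulam theorem [11], and sampling is combined with minimax in a similar way by Cheng et al. [6].

**Lemma 3.1 (Choice of a Base Point).** There is a point $p^*\in Y_c$ such that, for all $\pi\in Y$,

$$\Phi(\pi,p^*)\le\kappa:=16\,\sigma\log_2(m+1).$$

**Proof:** Let $\pi$ be a random vertex of $Y$ with an arbitrary distribution $\mu$. Put $p=\frac12(E\pi+\pi^c)\in Y_c$ and $X_j=s_j(\pi)/s_j(p)$. Then $0\le X_j\le2m+2$ and $EX_j\le2$. For a positive integer $k$, let $P_{jk}=\Pr(X_j>4k)$. Markov's inequality gives $kP_{jk}\le1/2$.

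Let $\bar\pi\in Y$ be the average of $k$ independent copies of $\pi$. The probability that some copy has $X_j>4k$ is at least

$$kP_{jk}-\tbinom k2P_{jk}^2\ge\tfrac34kP_{jk}.$$

In that event $s_j(\bar\pi)>4s_j(p)$, because the other copies have nonnegative slacks. Hence $\theta(s_j(\bar\pi),s_j(p))>3/5$, and

$$\sigma\ge E\,d(\bar\pi,p)^2\ge\frac9{25}\cdot\frac34\sum_jkP_{jk}\ge\frac14\sum_jkP_{jk}.$$

Next,

$$E(X_j-4)_+=\int_4^\infty\Pr(X_j>u)\,du\le\sum_{k=1,2,4,\dots}4kP_{jk}.$$

The terms with $4k\ge2m+2$ vanish, so at most $\log_2(m+1)$ values of $k$ contribute. Summing over $j$ gives $E\,\Phi(\pi,p)\le\kappa$.

The function $E_\mu\Phi(\pi,p)$ is linear in $\mu$, and is continuous and convex in $p\in Y_c$. By the minimax theorem, one point $p^*\in Y_c$ satisfies the bound for all $\mu$, and hence at every vertex. Convexity in $\pi$ extends the bound to $Y$. ■

**Lemma 3.2.** If $p\in\operatorname{int}Y$ and $s(\pi)\ge\eta\, s(p)$ with $0<\eta\le1$, then

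$$D(\pi,p)\le\Phi(\pi,p)+\sigma\,(5+4\ln(1/\eta)).$$

**Proof:** Write $\theta=\theta(u,1)$. For $1\le u\le4$, the inequality $\ln u\ge2(u-1)/(u+1)$ gives $\psi(u)\le(u+1)\theta^2\le5\theta^2$. For $u\ge4$,

$$\psi(u)\le u-4+\psi(4)\le u-4+5\theta^2.$$

For $\eta\le u\le1$, put $v=1-u\le2\theta$. Then

$$\psi(u)=\sum_{i\ge2}v^i/i\le v^2\left(\tfrac12+\ln(1/u)\right)\le(2+4\ln(1/\eta))\,\theta^2 .$$

Sum these bounds over $u=s_j(\pi)/s_j(p)$. ■

**Lemma 3.3 (Length of a Path).** Let $h$ have base point $p$, and suppose $s(\pi)\le\omega\, s(p)$ on $Y$. Let $\pi^\dagger$ be any $\delta$-optimal point for $b$, and put $L=\ln((1+\omega)\sigma/\delta)$. Then

$$\ell(h,b,\delta)\le\tfrac12+\sqrt{L\,\big(\Phi(\pi^\dagger,p)+10\sigma L\big)} . \tag{3.2}$$

**Proof:** Scaling $b$ only reparametrizes the path, so assume that the range of $b^T\pi$ on $Y$ has length one. The unit ball of the local norm about an interior point lies in $Y$. Hence $a(t)\le1/2$, and we may assume $T>1$.

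Let $\pi^*$ be optimal, and put $u_j=s_j(\pi(t))/s_j(p)$ and $v_j=s_j(\pi^*)/s_j(p)$. Multiplying (2.1) by $\pi^*-\pi(t)$ gives

$$t\,g(\pi(t))=\sum_j\Big(1+v_j-u_j-\frac{v_j}{u_j}\Big)\le\sum_j(1-\sqrt{v_j})^2\le\sum_j(1+v_j)\,\theta(v_j,1)^2\le(1+\omega)\sigma. \tag{3.3}$$

Thus $\ln T\le L$.

The point $\pi(T)$ minimizes $D(\cdot,p)+Tg(\cdot)$ and has gap $\delta$. Compare it with $q=(1-1/T)\pi^\dagger+p/T$. We have

$$g(q)\le\delta+1/T,\qquad s(q)\ge s(p)/T,\qquad \Phi(q,p)\le\Phi(\pi^\dagger,p).$$

Since $\sigma,L\ge1$, Lemma 3.2 gives

$$D(\pi(T),p)\le1+D(q,p)\le\Phi(\pi^\dagger,p)+10\sigma L .$$

By (2.1) and (2.3), the derivative of $D(\pi(t),p)$ is $t\,a(t)^2$. As in [15], the Cauchy–Schwarz inequality now yields

$$\int_1^Ta(t)\,dt\le\sqrt{\ln T\cdot D(\pi(T),p)} .$$

The interval $[0,1]$ contributes at most $1/2$. ■

**Proof of Theorem 3.1.** For (ii), take $h_j^*=1/s_j(p^*)$. Lemma 3.3 applies with $\omega=2m+2$, so $L=\Lambda$. Since $\kappa\le24\sigma\Lambda$, the length is at most $\frac12+\sqrt{34\sigma}\,\Lambda\le7\sqrt\sigma\,\Lambda$.

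For (i) and (iii), let $p$ be the base point or the common starting point. For positive $u,v$ we have $\theta(u,v)=\tanh(\frac12|\ln u-\ln v|)$. Hence $d$ is a metric on $\operatorname{int}Y$, and every curve from $p$ to a point $q$ has length at least

$$\|\ln s(q)-\ln s(p)\|\ge2\,d(p,q).$$

Choose $q\in Y_c$ to maximize $d(p,q)$, and call the maximum $r$. Note that

$$\theta\big(\tfrac{1+u}2,1\big)=\frac{|u-1|}{u+3}\ge\tfrac13\,\theta(u,1).$$

For every interior $\pi$, both $\frac12(\pi+\pi^c)$ and $\pi^c$ lie in $Y_c$, so

$$d(\pi,\pi^c)\le3\,d\big(\tfrac12(\pi+\pi^c),\pi^c\big)\le6r .$$

Therefore $\sqrt\sigma\le12r$, and every curve from $p$ through $q$ has length at least $\sqrt\sigma/6$. Moreover, (3.1) and (2.2) give $g(q)\ge1/(2m+2)>\delta$ for every $b$.

For (i), take $b=\nabla F(q)-\nabla F(p)$, which is nonzero. Then $\pi(1)=q$ and $T>1$.

For (iii), define a continuous map on the unit ball by $G(\tau b)=\Gamma(b,\tau)-q$. On the unit sphere $b^TG(b)>0$, because $\Gamma(b,1)$ is $\delta$-optimal and $q$ is not. By Brouwer's theorem $G$ has a zero, so one of the curves passes through $q$. ■

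Each bound in the theorem is attained up to a constant.

* On the unit cube, $\sigma=2m$. Given $p$, choose $b\in\{\pm1\}^m$ so that the $m$ slacks vanishing at the optimum are at least $1/2$ at $p$. Their mean must fall to $\delta$, so $\ell\ge\sqrt m\,\ln(1/(2\delta))=\Omega(\sqrt\sigma\Lambda)$.
* On $[-1,1]$ with $N$ added copies of $\pi\le2$, we have $\sigma\ge N/4$. The paths from $p=0$ have length $O(\sqrt N+\ln(1/\delta))$, which is $O(\sqrt\sigma)$ when $\ln(1/\delta)\le\sqrt N$.

The lower bound also has a form that does not mention $\sigma$. The proof uses the trace–rank inequality, as in Alon [3].

**Corollary 3.1.** If every dual constraint is tight somewhere on $Y$, then for every $h$ there is a $b$ with $\ell(h,b,\delta)\ge n^{1/4}/18$.

**Proof:** Choose $\pi^i\in Y$ with $s_i(\pi^i)=0$, and let $Z_{ij}=1-s_j(\pi^i)/s_j(\pi^c)$. The matrix $Z$ has unit diagonal and rank at most $m$. Since $\min\{1,(1-u)^2\}\le9\,\theta(u,1)^2$, each row satisfies $\sum_j\min\{1,Z_{ij}^2\}\le9\sigma$.

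Select each index independently with probability $1/(18\sigma)$. Discard a selected $i$ if the sum of $\min\{1,Z_{ij}^2\}$ over the other selected $j$ is at least one. This has conditional probability at most $1/2$, so some outcome leaves $r\ge n/(36\sigma)$ indices.

Their principal submatrix has trace $r$ and squared Frobenius norm at most $2r$. The squared trace of a matrix is at most its rank times its squared Frobenius norm, so $r\le2m\le2\sigma$. Thus $\sigma^2\ge n/72$, and Theorem 3.1(i) applies. ■

## 4. Choice of Shift Vectors from Previously Solved Problems

Lemma 3.1 involves all vertices of $Y$, and we do not know how to find $p^*$ in polynomial time. However, shifted barriers are intended for sequences of related programs. When only $b$ changes, $p^*$ need not be found.

Let $b^1,\dots,b^Q$ be arbitrary right-hand sides, presented one at a time. Put $N_0=4(m+2)$ and $p^0=\pi^c$. For $i=1,\dots,Q$, proceed as follows.

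**Step 1.** Set $h^i_j=1/s_j(p^{i-1})$, and run Algorithm Dual Step for $b^i$ from $p^{i-1}$.

**Step 2.** Let $\pi^i$ be any iterate with $t\ge T$, or any $\delta$-optimal point. Put $v^i=\frac12(\pi^i+\pi^c)$.

**Step 3.** Set $p^i=(N_0\pi^c+v^1+\dots+v^i)/(N_0+i)$.

**Theorem 4.1 (Averaging Theorem).** If $Q\ge4(m+2)$, then

$$\frac1Q\sum_{i=1}^Q\ell(h^i,b^i,\delta)\le34\sqrt\sigma\,\Lambda .$$

By Theorem 3.1(i), any deterministic rule that chooses $h^i$ before seeing $b^i$ has average length at least $\sqrt\sigma/6$ on some sequence. The averaging rule is therefore within $O(\Lambda)$ of the best such rule on every region. The telescoping in the proof is familiar from on-line estimation; see Azoury and Warmuth [4].

**Proof:** All $v^i$ and $p^i$ lie in $Y_c$. By (3.1), the ratio of corresponding slacks at two points of $Y_c$ is at most $m+2$. Put

$$D_i=D(v^i,p^{i-1}),\qquad G_i(p)=N_0D(\pi^c,p)+\sum_{k\le i}D(v^k,p).$$

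Because $p^i$ is the weighted mean of the points in this sum,

$$G_i(p)=G_i(p^i)+(N_0+i)D(p^i,p).$$

Taking $p=p^{i-1}$ gives

$$D_i=G_i(p^i)-G_{i-1}(p^{i-1})+(N_0+i)D(p^i,p^{i-1}). \tag{4.1}$$

Let $\alpha=1/(N_0+i)$ and $1+z=s_j(v^i)/s_j(p^{i-1})$. Then $s_j(p^i)/s_j(p^{i-1})=1+\alpha z$. From $\psi(1+z)=\int_0^z y\,dy/(1+y)$ we obtain

$$\psi(1+\alpha z)/\alpha\le\alpha z^2\le2\alpha(m+2)\,\psi(1+z)\le\tfrac12\psi(1+z).$$

So the last term of (4.1) is at most $D_i/2$. Now sum (4.1), use $G_0(p^0)=0$, and apply Lemmas 3.1 and 3.2:

$$\sum_iD_i\le2G_Q(p^Q)\le2G_Q(p^*)\le2(N_0+Q)\big(\kappa+\sigma(5+4\ln(m+2))\big)\le132\,Q\sigma\Lambda .$$

By Step 2 and Proposition 2.1(iii), some point $\pi^\dagger$ that is $\delta$-optimal for $b^i$ satisfies $s(\pi^\dagger)\le\frac43s(\pi^i)\le\frac83s(v^i)$. Since $\psi'(u)\ge1/3$ for $u\ge3/2$, we have $(\frac83u-4)_+\le8\psi(u)$. Hence $\Phi(\pi^\dagger,p^{i-1})\le8D_i$.

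Lemma 3.3 and the concavity of the square root now bound the average length by $\frac12+\sqrt{1066\,\sigma}\,\Lambda\le34\sqrt\sigma\,\Lambda$. ■

## 5. Efficiency of the Original Step Rule under the Best Shift

With $\beta=1/4$, an iteration of [9] divides $\epsilon$ by $1+1/(1+4\|e-Hs\|)$. Let

$$\rho(h)=\max_{\pi\in Y}\|e-Hs(\pi)\| .$$

The maximum is attained at a vertex. If $b$ makes that vertex uniquely optimal, the dual iterates converge to it, by (3.3) and Proposition 2.1(iii). The number of iterations per unit decrease of $\ln\epsilon$ then tends to a limit between $4\rho(h)+1$ and $4\rho(h)+2$. Thus $\rho(h)$ determines the actual worst-case rate of that algorithm.

We also consider the barrier parameter, in the sense of [14], of the shifted dual barrier $F(\pi)+h^Ts(\pi)$:

$$\vartheta(h)=\sup_{\pi\in\operatorname{int}Y}\big(\|\nabla F(\pi)-Ah\|_\pi^*\big)^2 .$$

**Theorem 5.1 (Limits of the Original Step Rule).**

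(i) For every $h$, we have $\sigma\le2\rho(h)^2$ and $\sigma\le16\,\vartheta(h)$.

(ii) Some $h>0$ satisfies $\rho(h)\le19\,m^{1/4}\sqrt{\sigma\log_2(m+1)}$.

(iii) For every perfect square $k\ge64$ there is a region with $m=k-1$, $n=k^2+k$ and $\sigma\le2k^{3/2}$, on which every $h$ satisfies

$$\rho(h)\ge k/2\ge m^{1/4}\sqrt\sigma/3,\qquad \vartheta(h)\ge k^2/192 .$$

On the regions in (iii), no shift improves the order $\sqrt n$, either in the algorithm of [9] or in the bound from [14]. Algorithm Dual Step with the shift $h^*$ needs only $O(n^{3/8}\ln(n/\delta))$ iterations.

**Proof:** (i) For $u,v\ge0$, not both zero,

$$\min_\gamma\,\big[(1-\gamma u)^2+(1-\gamma v)^2\big]=\frac{(u-v)^2}{u^2+v^2}\ge\theta(u,v)^2 .$$

Summing over the slacks at two points gives the first inequality.

For the second, let $\pi$ be interior with $\pi\pm v\in Y$. Put $z=-S^{-1}A^Tv$, so that $|z_j|\le1$, and let $f(\tau)=F(\pi+\tau v)-\tau(Ah)^Tv$. Then

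$$f'(\tfrac12)-f'(-\tfrac12)=\sum_j\frac{z_j^2}{1-z_j^2/4}\ge\|z\|^2 .$$

Also $|f'(\pm\frac12)|\le\sqrt{\vartheta(h)f''(\pm\frac12)}\le2\sqrt{\vartheta(h)}\,\|z\|$. Hence $\|v\|_\pi=\|z\|\le4\sqrt{\vartheta(h)}$.

(ii) Let $\pi$ be a random vertex with distribution $\mu$. Put $X_j=s_j(\pi)/s_j(p^*)$ and $w_j=E(X_j-1)^2$. Take $h_j=1/s_j(p^*)$ if $w_j\le1$, and $h_j=0$ otherwise. Then

$$E\|e-Hs(\pi)\|^2=\sum_j\min\{w_j,1\}=E\sum_jZ_j^2,\qquad Z_j=\frac{X_j-1}{\max\{1,\sqrt{w_j}\}} .$$

The $Z_j$ are linear functions of $\pi-p^*$, so they span a subspace of $L^2(\mu)$ of dimension at most $m$. Let $\chi$ be the sum of the squares of an orthonormal basis of this subspace. Then $E\chi\le m$. Since $EZ_j^2\le1$, we have $Z_j^2\le\chi$ almost surely.

At each vertex in the support of $\mu$, split the sum $\sum_jZ_j^2$ into three parts and use Lemma 3.1.

* If $X_j\le8$, then $Z_j^2\le81\,\theta(X_j,1)^2$. These terms total at most $81\sigma$.
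* If $8<X_j\le8\sqrt m$, then $Z_j^2\le16\sqrt m\,(X_j-4)$. These terms total at most $16\sqrt m\,\kappa$.
* At most $\kappa/(4\sqrt m)$ indices have $X_j>8\sqrt m$. These terms total at most $\chi\kappa/(4\sqrt m)$.

Since $\kappa\ge16\sigma$, the expectation is at most $22\sqrt m\,\kappa$. The minimax theorem, applied on the box $0\le h_j\le1/s_j(p^*)$, gives one $h$ with

$$\rho(h)^2\le352\sqrt m\,\sigma\log_2(m+1).$$

As $352<19^2$, a small perturbation makes $h$ positive.

(iii) Let $K=\sqrt k$. The region is the simplex $\{y\in\mathbb R^k:y\ge0,\ e^Ty=1\}$, regarded as a subset of its affine hull. To its $k$ inequalities add $k$ copies of each inequality $1+Ky_i\ge0$. For two points $y,y'$, the added inequalities contribute at most $k\sum_iK|y_i-y_i'|/2\le kK$ to $d^2$. Thus $\sigma\le k+kK\le2k^{3/2}$.

At a uniformly random vertex, each added slack $s_j$ satisfies

$$E(1-h_js_j)^2\ge\frac{\operatorname{Var}s_j}{Es_j^2}=\frac{1-1/k}{2+2/K}\ge\frac14 .$$

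There are $k^2$ such slacks, so $\rho(h)\ge k/2$.

Finally, $\vartheta$ is a convex function of the linear form $Ah$, and it is invariant under permutations of $y$. Averaging over permutations shows that its minimum over all forms occurs at zero. Let $\gamma=1/(2k-2)$, and consider the point $(\frac12,\gamma,\dots,\gamma)$ and the direction $(-\frac12,\gamma,\dots,\gamma)$. The relative rates of change of the slacks are

$$-1,\qquad 1,\qquad -\frac{K}{K+2},\qquad \frac{K\gamma}{1+K\gamma},$$

with multiplicities $1$, $k-1$, $k$ and $k(k-1)$. Their sum is at least $k(K/4-1)\ge kK/8$, and the sum of their squares is at most $3k$. Therefore $\vartheta(h)\ge(kK/8)^2/(3k)=k^2/192$. ■

## 6. Efficiency of the Shift Obtained from the Center

It remains to decide whether the shift of [9] already achieves Theorem 3.1(ii) once the step rule is changed. The center satisfies $\sum_js_j(\pi)/\hat s_j=n$ on $Y$. The shift of [9] is $h_j=1/(n\tilde s_j)$ with $\hat s\le\frac{22}{21}\tilde s$, and so it satisfies

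$$h\ge0,\qquad h^Ts(\pi)\le2\quad\text{for all }\pi\in Y. \tag{6.1}$$

**Theorem 6.1 (Loss Due to the Center).** There are two families of regions, each with $n\to\infty$, that have the following properties.

(a) In the first, $\sigma=O(\ln n)$ and $\ell(h^*,b,\delta)=O(\sqrt{\ln n}\,\ln(1/\delta))$ for all $b$. Every $h$ satisfying (6.1) has $\ell(h,b,\delta)=\Omega(n^{1/4}/\ln n)$ for some $b$.

(b) In the second, no inequality is redundant, $\sigma=O(\sqrt n\,\ln n)$, and $\ell(h^*,b,\delta)=O(n^{1/4}\sqrt{\ln n}\,\ln(1/\delta))$ for all $b$. Every $h$ satisfying (6.1) has $\ell(h,b,\delta)=\Omega(n^{3/8}/\ln n)$ for some $b$.

For the exact center, these examples are the worst possible up to logarithms. In that case $Ah=0$, so the base point is the center. With $u_j=s_j(\pi)/\hat s_j$,

$$\Phi\le\sum_j(u_j-1)_+=\sum_j(1-u_j)_+\le2\sqrt{n\sigma}.$$

Lemma 3.3 then gives $\ell=O((n\sigma)^{1/4}\ln(n/\delta))$, a bound of the type proved in [15].

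The construction combines the use of many distant inequalities to bend a path, as in [7], with the tent-map expansion of a parabola, as in Yarotsky [18]. Let $\tau(x)=\min\{2x,2-2x\}$ and $V(x)=x(1-x)$. For $k\ge2$, a *block* is a vector $z=(z_0,\dots,z_k)$ subject to the $2k+1$ inequalities

$$z_i\le2z_{i-1},\qquad z_i\le2-2z_{i-1}\quad(i=1,\dots,k),\qquad z_k\ge0 .$$

These imply $0\le z_i\le1$ for all $i$. Put $u(z)=\sum_{i=1}^k4^{-i}z_i$.

**Lemma 6.1.** Every block satisfies $0\le u(z)\le V(z_0)\le1/4$ and

$$|z_k-\tau^k(z_0)|\le2^k\sqrt{k\,(V(z_0)-u(z))} .$$

If $z_0$ is a multiple of $2^{-k}$ and $z_i=\tau^i(z_0)$ for all $i$, then $u(z)=V(z_0)$.

**Proof:** Let $r_i=\tau(z_{i-1})-z_i\ge0$. Since $4V(x)=1-(1-\tau(x))^2$,

$$4V(z_{i-1})-z_i-V(z_i)=(1-z_i)^2-(1-\tau(z_{i-1}))^2\ge r_i^2,$$

with equality when $r_i=0$. Multiplying by $4^{-i}$ and summing gives

$$V(z_0)-u(z)\ge4^{-k}V(z_k)+\sum_i4^{-i}r_i^2 .$$

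The map $\tau$ is 2-Lipschitz, so $|z_k-\tau^k(z_0)|\le\sum_i2^{k-i}r_i$. The Cauchy–Schwarz inequality gives the stated bound. In the last assertion, all $r_i$ vanish and $z_k\in\{0,1\}$. ■

**Proof of Theorem 6.1.** Let $M=160k^24^k$ and $N=M^2$. Then $k=\Theta(\ln N)$ and $2^k=\Theta(N^{1/4}/\ln N)$.

*The first family.* Take $R=1$ block and $N$ copies of the coupling inequality $1+u(z)/M\ge0$. Then $m=k+1$, $n=N+2k+1$, and

$$\sigma\le2k+1+N/(8M)^2\le2k+2.$$

*The second family.* Take $R=N$ blocks $z^1,\dots,z^N$, and a vector $y\in\mathbb R^N$ with $y\ge0$ and $e^Ty\le2$. Add the coupling inequalities

$$1+u(z^l)/M-y_i\ge0\qquad(l,i=1,\dots,N).$$

Here $m=N(k+2)$ and $n=\Theta(N^2)$.

To bound $\sigma$, compare two feasible points and fix $l$. At most six indices $i$ have $y_i>1/2$ or $y_i'>1/2$. For each other index, the two coupling slacks sum to at least one. These other indices therefore contribute at most

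$$2N/(4M)^2+2\sum(y_i-y_i')^2\le\tfrac18+\sum|y_i-y_i'|<5$$

to $d^2$. Hence $\sigma\le N(2k+1)+(N+1)+11N\le N(2k+14)$.

No inequality is redundant, because each is the only tight one at some feasible point. To see this, start with all block coordinates equal to $1/2$ and all $y_i=1/(2N)$, and make one of the following changes.

* For a block inequality, set the relevant $z_{i-1}$ to $1/4$ or $3/4$, or set $z_k=0$.
* For an inequality on $y$ alone, set one $y_i=0$, or set all $y_i=2/N$.
* For the coupling inequality $(l,i)$, set all coordinates of $z^l$ to $1/4$ and set $y_i=1+u(z^l)/M$.

In both families $\sigma=O(m)$, so $\Lambda=O(\ln(1/\delta))$. The upper bounds now follow from Theorem 3.1(ii).

*The lower bounds.* Let $h$ satisfy (6.1) and have base point $p$. Define $b$ by $b^T\pi=\sum_{l=1}^R\pm z_0^l$, with the plus sign exactly when $z_0^l\le1/2$ at $p$. This objective has a range of length $R$, and $\delta R\le1/4$. So by time $T$, each $z_0^l$ crosses $[\frac12,\frac34]$ or $[\frac14,\frac12]$. In doing so it visits $2^{k-2}+1$ consecutive multiples of $2^{-k}$ in order.

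Consider a path point $\pi$ with $z_0^l=\nu2^{-k}$, where $\nu$ is an integer. Form $\pi'$ by replacing $z_i^l$ with $\tau^i(z_0^l)$ for all $i\ge1$. By Lemma 6.1, this raises $u(z^l)$ by $\Delta=V(z_0^l)-u(z^l)\ge0$, and so $\pi'\in Y$. Since $b^T\pi'=b^T\pi$, equations (2.1) and (6.1) give

$$\sum_j\frac{s_j(\pi')-s_j(\pi)}{s_j(\pi)}=h^T(s(\pi')-s(\pi))\le2 .$$

Each of the $2k+1$ inequalities of block $l$ contributes at least $-1$ to the left side. Each of its $N$ coupling slacks is at most 2, and so contributes at least $\Delta/(2M)$. No other slack changes. Hence

$$\Delta\le2(2k+3)/M\le10k/M .$$

Lemma 6.1 now gives $|z_k^l-\tau^k(z_0^l)|\le1/4$.

The value $\tau^k(\nu2^{-k})$ is 0 for even $\nu$ and 1 for odd $\nu$. So the slack $z_k^l$ alternates between values at most $1/4$ and values at least $3/4$. Its logarithm has total variation at least $2^{k-2}\ln3$. By the Cauchy–Schwarz inequality,

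$$\ell(h,b,\delta)\ge\frac1{\sqrt R}\sum_{l=1}^R\int_0^T\Big|\frac{d}{dt}\ln z_k^l\Big|\,dt\ge2^{k-2}\sqrt R .$$

This is $\Omega(n^{1/4}/\ln n)$ in the first family and $\Omega(n^{3/8}/\ln n)$ in the second. ■

## Appendix

This Appendix proves the statements about Newton steps in Section 2. The arguments are standard; compare Roos and Vial [17]. We use one published inequality for self-concordant functions, see [8, (11)]: if $\lambda=\lambda(\pi,t)<1$, then

$$\|\pi(t)-\pi\|_\pi\le\lambda/(1-\lambda). \tag{A.1}$$

We also use the bound $\|\ln(e+r)\|\le-\ln(1-\|r\|)$ for $\|r\|<1$, which follows from the power series.

**Relation to [9].** By the definition of the dual norm,

$$\lambda(\pi,t)=\min\{\|r\|:\ AS^{-1}(e-r)=Ah+tb\}. \tag{A.2}$$

For $t=1/\epsilon$, the substitution $r=e-S(x+\epsilon h)/\epsilon$ turns the constraint into $Ax=b$. This $r$ is the residual in [9, (2.3)], so the two notions of approximate solution agree.

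In the notation of [9], with $\beta=1/4$, the proof of Lemma 2.1 there gives $\|e-\bar D\bar s/\epsilon'\|\le1/2$ for the old slack. Lemma 2.2 and (2.6) there give the same bound for the new slack. The logarithms of the two slack vectors are thus within $2\ln2$ of each other. The initial dual point of [9] is also centered for $t=0$, by Lemma 4.2 there. After this pair is prefixed, the iterates form a short-step run.

**Proof of Proposition 2.1:** Part (iii) is immediate from (A.1).

For (i), after Step 1 we have $\lambda\le1/2$. Let $r$ attain the minimum in (A.2). Step 2 produces the slacks $s_j(1+r_j)$. At the new point, the vector with components $r_j^2$ is feasible in (A.2), and its norm is at most $1/4$. So the new pair is centered and the step is short.

Now consider an iteration that starts at $(\pi,t)$. For $\frac14\le\gamma<\frac12$, put $t'=t+(\gamma-\frac14)/\|b\|_\pi^*$. Then $\lambda(\pi,t')\le\gamma$, so (A.1) gives $s(\pi(t'))\ge(1-\frac\gamma{1-\gamma})s(\pi)$. Hence $a(t')\ge(1-\frac\gamma{1-\gamma})\|b\|_\pi^*$. The iteration therefore covers a length of at least

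$$\int_{1/4}^{1/2}\Big(1-\frac\gamma{1-\gamma}\Big)d\gamma=\tfrac12-\ln\tfrac32>\tfrac1{11}.$$

For (ii), let $t\le t'$ be consecutive parameters of a short-step run, and put $\xi=\ln s(\pi(t'))-\ln s(\pi(t))$. By (A.1),

$$\|\xi\|\le2\ln\tfrac32+\ln4=\ln9.$$

By (2.3) and (2.1),

$$\Big(\int_t^{t'}a\Big)^2\le(t'-t)\,b^T(\pi(t')-\pi(t))=\sum_j(2\cosh\xi_j-2)\le2\cosh\|\xi\|-2\le\frac{64}9 .$$

Each step thus covers a length of at most $8/3$. ■

## References

[1] Allamigeon, X., P. Benchimol, S. Gaubert, and M. Joswig (2018). "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2, 140–178.

[2] Allamigeon, X., D. Dadush, G. Loho, B. Natura, and L. A. Végh (2022). "Interior point methods are not worse than Simplex," arXiv:2206.08810.

[3] Alon, N. (2009). "Perturbed identity matrices have high rank: proof and applications," *Combinatorics, Probability and Computing* 18, 3–15.

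[4] Azoury, K. S., and M. K. Warmuth (2001). "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning* 43, 211–246.

[5] Bayer, D. A., and J. C. Lagarias (1989). "The nonlinear geometry of linear programming II," *Transactions of the AMS* 314, 527–581.

[6] Cheng, Y., Z. Jiang, K. Munagala, and K. Wang (2019). "Group fairness in committee selection," *Proceedings of the ACM Conference on Economics and Computation*.

[7] Deza, A., E. Nematollahi, and T. Terlaky (2008). "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113, 1–14.

[8] Dvurechensky, P., and Yu. Nesterov (2024). "Improved global performance guarantees of second-order methods in convex minimization," arXiv:2408.11022.

[9] Freund, R. M. (1989). "Theoretical efficiency of a shifted barrier function algorithm for linear programming," Working paper OR 194-89, Operations Research Center, M.I.T.

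[10] Gill, P., W. Murray, M. Saunders, and M. Wright (1988). "Shifted barrier methods for linear programming," Technical report, Systems Optimization Laboratory, Stanford University.

[11] Hyers, D. H., and S. M. Ulam (1952). "Approximately convex functions," *Proceedings of the AMS* 3, 821–828.

[12] Laddha, A., Y. T. Lee, and S. S. Vempala (2020). "Strong self-concordance and sampling," arXiv:1911.05656.

[13] Lee, Y. T., and A. Sidford (2019). "Solving linear programs with Sqrt(rank) linear system solves," arXiv:1910.08033.

[14] Nesterov, Yu., and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM.

[15] Nesterov, Yu., and A. Nemirovski (2008). "Primal central paths and Riemannian distances for convex sets," *Foundations of Computational Mathematics* 8, 533–560.

[16] Nesterov, Yu., and M. J. Todd (2002). "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Foundations of Computational Mathematics* 2, 333–361.

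[17] Roos, C., and J.-Ph. Vial (1992). "A polynomial method of approximate centers for linear programming," *Mathematical Programming* 54, 295–305.

[18] Yarotsky, D. (2017). "Error bounds for approximations with deep ReLU networks," *Neural Networks* 94, 103–114.
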